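\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{crule}{Rule}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\pa}{\mathrm{pa}}

\title{A Complete Calculus for Differential Attributions of All Orders in Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient attributions, their higher moments, Hessian interaction scores and the Taylor coefficients of counterfactuals have a common form. Each is the expectation of a function of the variables of a causal network and the derivatives of its mechanisms. We determine exactly which of these quantities are identifiable in smooth nonparametric models. The result covers smooth functions of derivatives of any order, every acyclic graph with hidden confounders, and every intervention. There are three explicit tests. The first characterizes identification from experiments on edges, the first two from experiments on nodes, and all three from observation alone. When the tests pass we give an identifying formula. When one fails we construct two models that agree on the data and disagree on the attribution. The case without derivatives is the hedge criterion that underlies the completeness of do-calculus. Without hidden confounders, the mean of every minor of the feature--label Jacobian is identifiable, even when the products that make it up are not. An interaction can then also be divided among the nodes where two signals first meet, although it can never be divided among the nodes whose curvature produces it.
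\end{abstract}

\section{Introduction}

Do-calculus settles which interventional distributions can be recovered from data: if its rules do not identify an effect, nothing does \cite{pearl,sp06,hv}. Explanations of predictions are usually phrased in other terms. They use gradients, Hessians, and the spread of these across a population. When mechanisms are random, such derivatives compare a unit with itself in neighbouring worlds, and it is not clear when data determine them.

Amin \cite{amin} proposed an Attribution Projection Calculus in which expected derivatives take the place of interventions. It is meant to contain do-calculus, to succeed where do-calculus fails, and to treat the variance of an attribution and the dimension of an intermediate layer. That paper gives no criterion for when such quantities are identifiable. We give a necessary and sufficient one. Our proofs do not use the results of \cite{amin}.

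The question cannot be settled term by term. Take a chain $M=f(s)$, $Y=g(M)$ with independent random functions $f$ and $g$. The second derivative of $Y$ is $f''g'+(f')^2g''$. Its mean is identifiable, but the mean of neither summand is. Hidden confounders add further obstructions, and these can also cancel in a sum.

Our main result, Theorem~\ref{thm:main}, shows that there are exactly three obstructions:
\begin{itemize}
\item The quantity is changed by an explicit linear projection. It then depends on how one mechanism responds to two different inputs.
\item A polynomial attached to the quantity is unbalanced. The quantity then separates routes of influence that a hidden confounder ties together.
\item The graph contains a hedge, the obstruction known from do-calculus.
\end{itemize}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} poses the problem. Section~\ref{sec:calculus} states the main theorem and the rules of the calculus, and Section~\ref{sec:verification} proves soundness and completeness. Section~\ref{sec:comparison} relates the result to existing frameworks, and Section~\ref{sec:applications} applies it to uncertainty, bottlenecks and interactions.

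\section{Background and Related Work}
\label{sec:background}

\subsection{Do-Calculus and Counterfactuals}

Tian and Pearl \cite{tp} factorized distributions over the confounded components of a graph. The resulting identification algorithm is complete \cite{sp06,hv}. Complete criteria are also known for counterfactual distributions \cite{sp08,clb} and path-specific effects \cite{asp,shpitser}, and node and edge interventions are compared in \cite{st}. These criteria concern the law of finitely many counterfactuals. A derivative evaluates one mechanism at two inputs, and the joint law of those two values is not identifiable. The criteria therefore do not say which expectations of derivatives are.

\subsection{Derivatives in Nonseparable Models}

Chesher \cite{chesher} identified structural derivatives in triangular systems that are monotone in scalar noise. The closest precursor of our work is the theorem of Hoderlein and Mammen \cite{hm}. For one equation with arbitrary noise, they showed that the conditional mean of the first derivative is the slope of a conditional quantile. Equation~\eqref{eq:hm} below is a form of their result. Kasy \cite{kasy} showed that it fails for vector outcomes. Work on consumer demand uses the observational equivalence of a random mechanism with its quantile version \cite{hn}, and asks which terms of a welfare expansion are identified \cite{mm}. Kawakami and Tian \cite{kt} study first-order direct and indirect effects and their integrals. To our knowledge, no earlier criterion covers higher derivatives, or nonlinear functions of derivatives, in a general graph.

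\subsection{Feature Attribution Methods}

Integrated gradients \cite{ig}, conductance \cite{conductance} and integrated Hessians \cite{ih} integrate derivatives of a known deterministic network along a path of inputs. When the network is an unknown causal system, their integrands are examples of the queries studied here.

\subsection{Techniques Used}

Encoding multilinear differential expressions by polynomials is the symbolic method of Gel'fand and Dikii \cite{gd}. Our recursion uses a special case of the fixing operation of \cite{rers}. Our counterexamples combine parities on a tree of hidden variables, as in \cite{sp06}, with small perturbations of an independent model, as in \cite{evans}.

\section{Network Model and Problem Formulation}
\label{sec:model}

\subsection{Network Structure}

Let $G$ be a graph on a finite set $V$, with directed edges that form no cycle and with bidirected edges. The \emph{districts} of $B\subseteq V$ are the connected components of the induced graph $G[B]$ under bidirected edges. A \emph{model} consists of real variables
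\[
X_v=f_v(X_{\pa(v)},H_v,E_v),\qquad v\in V.
\]
Here $H$ is a finite family of independent hidden variables. Each is attached to a set of vertices that are pairwise joined by bidirected edges, and $H_v$ lists those attached to $v$. The private noises $E_v$ are independent of each other and of $H$. Hidden variables and noises may have any dimension, and no monotonicity is assumed. We write $f_v(z)$ for the random mechanism at input $z$.

Call a smooth function $\Psi(y\mid z)$ \emph{tempered} if, for every $b$, each of its derivatives of order zero or more is bounded by some $K(1+|z|)^a(1+|y|)^{-b}$. We make two assumptions:
\begin{enumerate}
\item The function $f_v$ is smooth in $z$, and it and each of its derivatives are bounded by some $K(1+|z|)^a$.
\item Given $H$, the variable $f_v(z)$ has a positive tempered density $k_v(y\mid z)$.
\end{enumerate}
The exponents $a$ are nonrandom. The factors $K$ may be random, with finite moments of all orders. Linear models with Gaussian hidden variables and nondegenerate Gaussian noise are examples.

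A product $\prod_{v\in B}\Psi_v(x_v\mid x_{\pa(v)})$ of tempered functions decays faster than any power of $x_B$ and grows at most polynomially in the other variables. To see this, choose the exponents $b$ in reverse topological order. These bounds justify all exchanges of derivatives, integrals and expectations below, and they remove all boundary terms.

\subsection{Problem Formulation}

Fix a possibly empty set $S\subseteq V$ of sources and an intervention $do(X_S=s)$. Put $N=V\setminus S$. For $v\in N$ and each nonzero multi-index $\alpha$ on $\pa(v)$, introduce a \emph{derivative variable} $f_{v,\alpha}$. We write $f_{v,p}$ and $f_{v,pq}$ for orders one and two.

\begin{definition}[Query]
A query $w$ is a smooth function of $x_N$ and finitely many derivative variables, such that $w$ and each of its partial derivatives grow at most polynomially. Its value $\E_s[w]$ in a model is its expectation under $do(X_S=s)$, with $x_v=X_v$ and $f_{v,\alpha}=\partial^\alpha f_v(X_{\pa(v)})$.
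\end{definition}

For $B\subseteq V$, the density of $X_B$ when all other variables are set by intervention is
\[
Q[B](x)=\E\prod_{v\in B}k_v(x_v\mid x_{\pa(v)}).
\]
We consider three kinds of data, each of which determines the next:
\begin{itemize}
\item \emph{Edge experiments} give the joint law of $(f_v(z_v))_{v\in V}$ for all inputs $z_v$. Two children may receive different values of a shared parent.
\item \emph{Node experiments} give $Q[B]$ for every $B$.
\item \emph{Observation} gives $Q[V]$.
\end{itemize}
A query is \emph{identifiable} from given data if any two models on $G$ that agree on the data agree on $\E_s[w]$.

\section{The Calculus}
\label{sec:calculus}

\subsection{Core Definitions}

From now on an unqualified \emph{edge} is a directed edge with head in $N$. For a multi-index $\beta$ on the edges, let $\beta_v$ be its restriction to the edges into $v$. Put
\[
[\beta]=\{v:\beta_v\ne0\},\qquad f^\beta=\prod_{v\in[\beta]}f_{v,\beta_v}.
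\]

\begin{definition}[Shift Derivative]
Add a constant $t_e$ to the value sent along each edge $e$, and let $w^t$ be the query $w$ evaluated in the shifted network. The query $\nabla_ew$ is defined by $(\nabla_ew)^t=\partial w^t/\partial t_e$. Explicitly, $\nabla_e$ obeys the chain rule, $\nabla_ex_q=0$ for $q\in S$, and
\[
\nabla_ef_{v,\alpha}=\sum_{q\in\pa(v)}f_{v,\alpha+q}\bigl(\nabla_ex_q+\mathbf 1\{e=(q,v)\}\bigr),
\]
where $f_{v,0}$ means $x_v$. These operators commute.
\end{definition}

\begin{definition}[Projection]
The \emph{coefficients} of $w$ are the functions
\[
h_\beta(x)=\Bigl(\prod_{v\in[\beta]}\frac{\partial}{\partial f_{v,\beta_v}}\Bigr)w,
\quad\text{evaluated with all derivative variables equal to }0.
\]
Only finitely many are nonzero. For each $v\in[\beta]$ choose one edge $e$ into $v$ with $\beta_e>0$, and let $\hat\beta$ be the indicator of the chosen edges. Define
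\begin{equation}
\Proj w=\sum_\beta\nabla^{\beta-\hat\beta}\bigl(h_\beta f^{\hat\beta}\bigr).
\label{eq:proj}
\end{equation}
\end{definition}

The choices do not matter, because $\nabla_{qv}(f_{v,p}u)$ is symmetric in $p,q$ when $u$ contains no derivative variable of $v$. On polynomials, $\Proj$ discards every term with two derivative factors from one node and completes the others by the chain rule. In the chain of the introduction, $\Proj((f')^2g'')=0$ and $\Proj(f''g')=f''g'+(f')^2g''$.

\begin{definition}[Components]
Let $Z_v$ be the operator that sets $x_v=0$. Write $h_\beta=\sum_{U\subseteq N}h_\beta^U$, where
\[
h_\beta^U=\prod_{v\in U}(1-Z_v)\prod_{v\in N\setminus U}Z_v\;h_\beta .
\]
For polynomials this groups monomials by the variables they contain. Assign $h_\beta^U$ to the set $W$ consisting of $U\cup[\beta]$ and its ancestors in $G[N]$. The \emph{component} of $W$ is the family of coefficients obtained by adding, for each $\beta$, the pieces assigned to $W$.
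\end{definition}

If $h$ is the component of $W$, then $h_\beta$ depends only on $x_W$ and is zero unless $[\beta]\subseteq W$. Moreover,
\begin{equation}
h_\beta=0\text{ on }\{x_u=0\}\quad\text{if $u\in W\setminus[\beta]$ has no child in $W$.}
\label{eq:anchor}
\end{equation}

\begin{definition}[Symbol]
Let $h$ be the component of $W$ and let $B\subseteq W$. Take an indeterminate $\omega_e$ for each edge with head in $B$. Put
\[
\omega_v^+=\sum_{c\in B:\,v\to c}\omega_{vc},\qquad
\theta_v=\frac{\partial}{\partial x_v}+\omega_v^+,\qquad
g_B(\omega)=\sum_{[\beta]\subseteq B}\omega^\beta\prod_{v\in B\setminus[\beta]}\theta_v\;h_\beta .
\]
Thus $g_B$ is a polynomial in $\omega$ whose coefficients are functions of $x_W$. The \emph{symbol} of the component is $g_W$.
\end{definition}

\begin{definition}[Balance]
A \emph{port} of $B$ is a pair $(p,D)$, where $D$ is a district of $B$ and $p\notin D$ has a child in $D$. Its \emph{port sum} is $\omega_{p,D}=\sum_{c\in D:\,p\to c}\omega_{pc}$. Let $C(B)$ be the set of vertices of $B$ that have a child in their own district, and put $\Theta_B=\prod_{v\in C(B)}\theta_v$. We call $g_B$ \emph{balanced} if $g_B=\Theta_Br$ for a polynomial $r$ in the port sums, again with functions of $x_W$ as coefficients.
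\end{definition}

\begin{definition}[Hedge]
Following \cite{sp06}, a hedge for a district $D$ of $W$ is a set $T$ with $D\subsetneq T\subseteq V$ such that $T$ has one district and every vertex of $T\setminus D$ has a child in $T$.
\end{definition}

\subsection{Main Theorem}

\begin{theorem}[Complete Identification]
\label{thm:main}
For a query $w$, consider the following conditions.
\begin{itemize}
\item[\textup{(P)}] $w=\Proj w$.
\item[\textup{(B)}] The symbol of every component is balanced.
\item[\textup{(H)}] If the component of $W$ is nonzero, no district of $W$ has a hedge.
\end{itemize}
Then $w$ is identifiable
\begin{enumerate}
\item from edge experiments if and only if \textup{(P)} holds;
\item from node experiments if and only if \textup{(P)} and \textup{(B)} hold;
\item from observation if and only if \textup{(P)}, \textup{(B)} and \textup{(H)} hold.
\end{enumerate}
\end{theorem}

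The proof occupies Section~\ref{sec:verification}. By (P), every identifiable query is a polynomial in the derivative variables. For polynomial queries with rational coefficients all three conditions are decidable: (P) and (B) are polynomial identities (see Lemma~\ref{lem:balance}), and (H) is a finite graph search. If $G$ has no bidirected edges, (B) and (H) hold automatically.

\subsection{Fundamental Rules}

A \emph{kernel} is a tempered function $k(y\mid z)$, of either sign, whose \emph{mass} $\int k\,dy$ does not depend on $z$. Put
\[
\bar k(y\mid z)=\int_y^\infty k(u\mid z)\,du,\qquad \ell_0k=k,\qquad \ell_\alpha k=\partial_z^\alpha\bar k\quad(\alpha\ne0).
\]
If $k$ has mass zero then $\bar k=-\int_{-\infty}^yk$, so $\bar k$ is tempered. Applying this to $\partial_z^\alpha k$ shows that $\ell_\alpha k$ is always tempered. For a family of coefficients $h$ and $B\subseteq N$, define
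\[
\Lambda_B(k)=\sum_{[\beta]\subseteq B}\int h_\beta\prod_{v\in B}(\ell_{\beta_v}k_v)(x_v\mid x_{\pa(v)})\,dx_B .
\]
Here and below $x_S$ is set to $s$ after differentiation. The expression is linear in each kernel.

Fix a logistic density $\varphi$ and write $\varphi_U=\prod_{v\in U}\varphi(x_v)$. If $k_v=\varphi$ for all $v\in U\subseteq B$, then
\begin{equation}
\Lambda_B(k)=\int\varphi_U\,\Lambda_{B\setminus U}(k)\,dx_U .
\label{eq:fix}
\end{equation}
If $h$ is the component of $W$, integrating out $N\setminus W$ in reverse topological order gives
\begin{equation}
\Lambda_N(k)=\Lambda_W(k)\prod_{v\in N\setminus W}\operatorname{mass}(k_v).
\label{eq:mass}
\end{equation}

\begin{crule}[Projection]
\label{rule:proj}
For any finite family $h$, the query on the right of \eqref{eq:proj} has coefficients $h$. Its value in every model is $\E\Lambda_N(k)$.
\end{crule}

\begin{proof}
Let $\mathcal J$ be the ideal generated by products of two derivative variables of the same node. Its elements have zero coefficients, and every $\nabla_e$ preserves it. For $e=(p,v)$ we have $\nabla_ef_{v,\alpha}=f_{v,\alpha+p}$, while $\nabla_e$ sends every other variable to a multiple of $f_{v,p}$. Hence $\nabla_e(hf^\gamma)\equiv hf^{\gamma+e}$ modulo $\mathcal J$ whenever $v\in[\gamma]$. This proves the first claim.

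Now condition on $H$. Let $a$ be a continuous function of polynomial growth, with primitive $A$. Differentiate $\E A(f_v(z))=\int Ak_v\,dy$ in $z_p$ and integrate by parts:
\begin{equation}
\E\bigl[a(f_v(z))\,\partial_pf_v(z)\bigr]=\int a(y)\,\partial_{z_p}\bar k_v(y\mid z)\,dy .
\label{eq:hm}
\end{equation}
In the shifted network, integrate out the private noises in reverse topological order, using \eqref{eq:hm} at the vertices of $[\beta]$. With $t_v$ the vector of shifts into $v$, this gives
\[
\E_s\bigl[(h_\beta f^{\hat\beta})^t\mid H\bigr]=\int h_\beta\prod_{v\in N}(\ell_{\hat\beta_v}k_v)(x_v\mid x_{\pa(v)}+t_v)\,dx_N .
\]
Apply $\partial_t^{\beta-\hat\beta}$ at $t=0$, sum over $\beta$, and average over $H$.
\end{proof}

For a polynomial $g=\sum_\gamma g_\gamma(x)\omega^\gamma$ and tempered functions $\Psi_v$, put
\[
\langle g;\Psi\rangle_B=\sum_\gamma\int g_\gamma\prod_{v\in B}(\partial_z^{\gamma_v}\Psi_v)(x_v\mid x_{\pa(v)})\,dx_B .
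\]

\begin{crule}[Transfer]
\label{rule:transfer}
For $v\in B$, replacing $g$ by $\theta_vg$ in $\langle g;\Psi\rangle_B$ has the same effect as replacing $\Psi_v$ by $-\partial_y\Psi_v$. In particular, kernels $\kappa_v$ of mass zero satisfy $\Lambda_B(\kappa)=\langle g_B;\bar\kappa\rangle_B$.
\end{crule}

\begin{proof}
The $x_v$-derivative of the integrand has integral zero. The variable $x_v$ occurs in $g_\gamma$, in the inputs of the children of $v$ in $B$, and in the first argument of $\Psi_v$. The first two kinds of occurrence produce $\theta_v$. The last claim follows from $\kappa_v=-\partial_y\bar\kappa_v$.
\end{proof}

\begin{crule}[Merging]
\label{rule:merge}
Let $r=\sum_\mu r_\mu\prod_{(p,D)}\omega_{p,D}^{\mu_{p,D}}$ be a polynomial in the port sums of $B$. Suppose each $\Psi_v$ depends on $H$ only through $H_v$. With $\partial^{\mu_D}=\prod_p\partial_{x_p}^{\mu_{p,D}}$,
\[
\E\langle r;\Psi\rangle_B=\sum_\mu\int r_\mu\prod_D\partial^{\mu_D}\,\E\Bigl[\prod_{v\in D}\Psi_v\Bigr]dx_B .
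\]
\end{crule}

\begin{proof}
By the product rule, $\omega_{p,D}$ acts as $\partial_{x_p}$ on $\prod_{v\in D}\Psi_v$. Different districts of $B$ share no hidden variable, so the expectation factorizes.
\end{proof}

\section{Theoretical Verification}
\label{sec:verification}

\subsection{Properties of Symbols}

Write $\omega\sim\omega'$ if the real vectors $\omega,\omega'$ have the same port sums.

\begin{lemma}[Balance Test]
\label{lem:balance}
The polynomial $g_B$ is balanced if and only if
\begin{equation}
\Theta_B(\omega')g_B(\omega)-\Theta_B(\omega)g_B(\omega')=0\quad\text{whenever }\omega\sim\omega'.
\label{eq:cross}
\end{equation}
\end{lemma}

\begin{proof}
Balance implies \eqref{eq:cross} because the operators commute. Conversely, choose one edge in each port. For each $v\in C(B)$, choose one edge $e_v$ from $v$ into its own district. Given $\omega$, let $\omega'$ put $\omega_{p,D}$ on the chosen edge of $(p,D)$, a free value $\tau_v$ on $e_v$, and zero elsewhere. Taking the coefficient of $\prod_{v\in C(B)}\tau_v$ in \eqref{eq:cross} gives $g_B=\Theta_Br$. Here $r$ is that coefficient in $g_B(\omega')$, which is a polynomial in the port sums.
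\end{proof}

For $U\subseteq B$, let $|_U$ denote setting $\omega_e=0$ on all edges into $U$.

\begin{lemma}[Deleting Vertices]
\label{lem:delete}
Let $h$ be the component of $W$.
\begin{enumerate}
\item[(a)] If $g_W=0$, then $h=0$.
\item[(b)] If $g_W$ is balanced, then so is $g_B$ for every $B\subseteq W$.
\item[(c)] If $g_B=\Theta_Br$ and $U\subseteq C(B)$, then $g_{B\setminus U}=\bigl(\prod_{v\in C(B)\setminus U}\theta_v\,r\bigr)\big|_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in B$ and $B'=B\setminus\{u\}$, the definition gives
\begin{equation}
g_B|_{\{u\}}=\theta_u\,g_{B'} .
\label{eq:delete}
\end{equation}
The factor $\theta_u$ can be cancelled in two cases.
\begin{itemize}
\item If $u$ has a child in $B$, then $\omega_u^+$ is a nonzero linear form. Inspecting the terms of highest degree shows that $\theta_u$ is injective on polynomials.
\item If $u$ has no child in $W$, then $\theta_u=\partial_{x_u}$. It is injective on polynomials whose coefficients vanish on $\{x_u=0\}$. By \eqref{eq:anchor}, $g_{B'}$ has this property, and the operators $\theta_v$ with $v\ne u$ preserve it.
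\end{itemize}
If we pass from $W$ to a subset by deleting vertices in topological order, one of these cases holds at every step.

(a) By \eqref{eq:delete}, all $g_B$ vanish. If $h\ne0$, let $B$ be minimal among the sets $[\beta]$ with $h_\beta\neq0$. Then $g_B=\sum_{[\beta]=B}\omega^\beta h_\beta\ne0$, a contradiction.

(b) Consider one step, with $g_B=\Theta_Br$. The districts of $B'$ refine those of $B$. So $C(B')\subseteq C(B)$, and port sums of $B$ restrict to sums of port sums of $B'$. For every $v\notin C(B')$, including $u$, the form $\omega_v^+$ restricts to a sum of port sums of $B'$. Hence \eqref{eq:delete} reads $\theta_ug_{B'}=\Theta_{B'}r'$ for a polynomial $r'$ in the port sums of $B'$.

The left side of \eqref{eq:cross} for $B'$ is a polynomial on the linear space of pairs $\omega\sim\omega'$. On this space $\theta_u(\omega)=\theta_u(\omega')$, so $\theta_u$ annihilates that polynomial. Cancel $\theta_u$ and apply Lemma~\ref{lem:balance}.

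(c) Delete the vertices of $U$ in topological order. Each has a child that is still present, and its factor $\theta_u$ occurs on both sides of \eqref{eq:delete}. Cancel it.
\end{proof}

\subsection{Soundness}

We use the following facts, due to Tian and Pearl \cite{tp}; see also \cite{sp06,hv}.

\begin{lemma}[District Factors]
\label{lem:tian}
If $u\in B$ has no child in $B$, then $Q[B\setminus\{u\}]=\int Q[B]\,dx_u$. The function $Q[B]$ determines $Q[D]$ for each district $D$ of $B$. If a district $D$ of $W$ has no hedge, then $Q[V]$ determines $Q[D]$.
\end{lemma}

\begin{proof}
The first claim is immediate. It gives $Q[B_i]$ for the initial segments $B_i=\{b_1,\dots,b_i\}$ of a topological order on $B$. Since $Q[B_i]=\prod_DQ[D\cap B_i]$, we get $Q[D]=\prod_{b_i\in D}Q[B_i]/Q[B_{i-1}]$. For the last claim, let $T$ be the district of $V$ that contains $D$. While $T\ne D$, some vertex of $T\setminus D$ has no child in $T$. Integrate it out, and replace $T$ by the district of the remainder that contains $D$.
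\end{proof}

\begin{theorem}[Identification Formula]
\label{thm:sound}
Let the component of $W$ have a balanced symbol, and put $\lambda_B=\E\Lambda_B(k)$ for $B\subseteq W$. For $B\ne\emptyset$ write $g_B=\Theta_Br$ and $L=B\setminus C(B)$. Then $\lambda_\emptyset=h_0$ and
\begin{equation}
\lambda_B=\sum_\mu\int r_\mu\prod_D\partial^{\mu_D}R_D\,dx_B-\sum_{\emptyset\ne U\subseteq L}(-1)^{|U|}\int\varphi_U\,\lambda_{B\setminus U}\,dx_U .
\label{eq:formula}
\end{equation}
Here $D$ runs over the districts of $B$, and $R_D$ is obtained from $Q[D]$ by applying
\[
q\longmapsto\int_{x_v}^\infty q\;-\;\bar\varphi(x_v)\int_{-\infty}^\infty q
\]
in each variable $x_v$ with $v\in D\cap L$. Consequently, $\lambda_W$ is determined by the factors $Q[D]$ of the districts of $W$.
\end{theorem}

\begin{proof}
The polynomial $r$ exists by Lemma~\ref{lem:delete}(b). Put $C=C(B)$ and $\kappa_v=k_v-\varphi$, a kernel of mass zero. We claim that
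\begin{equation}
\Lambda_B(k_C,\kappa_L)=\langle r;k_C,\bar\kappa_L\rangle_B .
\label{eq:key}
\end{equation}
Expand $k_v=\kappa_v+\varphi$ for $v\in C$ on both sides. Consider the term with $\varphi$ on $U\subseteq C$ and $\kappa$ elsewhere. By \eqref{eq:fix}, Rule~\ref{rule:transfer} and Lemma~\ref{lem:delete}(c), its left side is
\[
\int\varphi_U\,\langle g_{B\setminus U};\bar\kappa\rangle_{B\setminus U}\,dx_U
=\int\varphi_U\,\langle r|_U;\kappa_{C\setminus U},\bar\kappa_L\rangle_{B\setminus U}\,dx_U .
\]
This equals its right side, because $\varphi$ does not depend on any parent. So \eqref{eq:key} holds.

Take expectations in \eqref{eq:key}. By \eqref{eq:fix}, the left side becomes $\sum_{U\subseteq L}(-1)^{|U|}\int\varphi_U\lambda_{B\setminus U}\,dx_U$. Apply Rule~\ref{rule:merge} to the right side. A vertex $v\in D\cap L$ has no child in $D$, so $x_v$ occurs in only one factor of $\prod_{u\in D}k_u$. Hence $\E[\prod_{D\cap C}k_v\prod_{D\cap L}\bar\kappa_v]=R_D$, which proves \eqref{eq:formula}.

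For $U\subseteq L$, Lemma~\ref{lem:tian} computes each $Q[D\setminus U]$ from $Q[D]$. It then computes the factors of the districts of $B\setminus U$. The last claim follows by induction on $|B|$.
\end{proof}

This proves the three ``if'' statements of Theorem~\ref{thm:main}. Under (P), Rule~\ref{rule:proj} gives $\E_s[w]=\E\Lambda_N(k)$. This is obtained by differentiation, restriction and integration from $\E\prod_vk_v(y_v\mid z_v)$, the density seen in edge experiments. By \eqref{eq:mass} it is also the sum of the $\lambda_W$ over the components. Under (B), Theorem~\ref{thm:sound} computes these from node experiments. Under (H), Lemma~\ref{lem:tian} computes the factors it needs from observation.

\subsection{Completeness}

Call a smooth function \emph{mild} if it and each of its derivatives are bounded.

\begin{lemma}[Quantile Mechanisms]
\label{lem:quantile}
Let $\varphi$ be a logistic density of any scale. Let $k(y\mid z)=\varphi(y)\rho(y,z)$ be a probability density in $y$, with $\rho$ mild and bounded away from zero. Then the quantile function of $k(\cdot\mid z)$, applied to uniform noise, is a mechanism that satisfies the assumptions of Section~\ref{sec:model}. Each of its $z$-derivatives of positive order is bounded, uniformly in the noise.
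\end{lemma}

\begin{proof}
Let $F(y\mid z)$ be the distribution function. Every derivative of $F$ of positive order is $O(\varphi(y))$. For derivatives that involve $y$, this holds because $\varphi^{(j)}=O(\varphi)$. For the others, $\int_{-\infty}^y\varphi\,\partial_z^\alpha\rho=-\int_y^\infty\varphi\,\partial_z^\alpha\rho$, and the smaller logistic tail is $O(\varphi(y))$. By implicit differentiation, each derivative of the quantile function is a polynomial in the bounded ratios $\partial^\alpha F/\partial_yF$. At a fixed input the mechanism has density $O(\varphi)$, so all its moments are finite.
\end{proof}

\begin{theorem}[Necessity of the Projection Test]
\label{thm:P}
A query that is identifiable from edge experiments satisfies \textup{(P)}.
\end{theorem}

\begin{proof}
Put $u=w-\Proj w$. By Rule~\ref{rule:proj}, $u$ is identifiable from edge experiments and all its coefficients vanish. Fix a point in the domain of $u$. Choose smooth compactly supported functions $m_v$ such that the deterministic network $X_v=m_v(X_{\pa(v)})$ realizes this point under $do(X_S=s)$.

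Let $\varphi$ be the centred logistic density of scale $\sigma$. For $t\in[0,1]^N$ consider the kernels
\[
k_v(y\mid z)=(1-t_v)\varphi(y)+t_v\varphi(y-m_v(z)),\qquad v\in N,
\]
and give the sources the kernel $\varphi$. We realize these in two models without hidden variables. The models agree on all edge experiments, so they give the same value $e(t)=\E_s[u]$.

In the first model, $v$ adds $m_v$ to logistic noise with probability $t_v$, using a private coin. Hence $e$ is affine in each $t_v$.

The second model uses quantile mechanisms. Lemma~\ref{lem:quantile} applies with $t_v$ treated as a further input, so we may differentiate under the expectation. The derivative variables of $v$ vanish identically on $\{t_v=0\}$. Apply $\prod_{v\in U}\partial_{t_v}$ at $t=0$, for any $U\subseteq N$. In each term of the chain rule, the derivatives $\partial_{t_v}$ are distributed among the differentiated arguments of $u$. A derivative variable of $v$ contributes zero unless it receives $\partial_{t_v}$. So a surviving term differentiates $u$ in at most one derivative variable of each node. It therefore contains an $x$-derivative of a coefficient of $u$, and it vanishes too.

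Thus all coefficients of the multi-affine function $e$ are zero, and $e(1,\dots,1)=0$. Letting $\sigma\to0$ in the first model shows that $u$ vanishes at the chosen point.
\end{proof}

The remaining two proofs share a construction. Suppose that $w=\Proj w$, and that $W$ is maximal among the sets with a nonzero component. For $v\in W$, let $\kappa_v$ be a kernel of mass zero with $\kappa_v/\varphi$ mild. In each district of $W$ fix a spanning tree of bidirected edges, and put independent uniform signs on its edges as hidden variables. Let $\varepsilon_v$ be the product of the signs at $v$. For $U\subseteq W$,
\begin{equation}
\E\prod_{v\in U}\varepsilon_v=\mathbf 1\{U\text{ is a union of districts of }W\}.
\label{eq:parity}
\end{equation}
For small $\eta>0$, Lemma~\ref{lem:quantile} gives a model $M_\eta(\kappa)$ with $k_v=\varphi+\eta\varepsilon_v\kappa_v$ on $W$ and $k_v=\varphi$ elsewhere. By Rule~\ref{rule:proj}, the value $\E_s[w]$ in this model is a polynomial in $\eta$, and
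\begin{equation}
\text{its coefficient of $\eta^{|W|}$ is $\Lambda_W(\kappa)$, formed from the component of $W$.}
\label{eq:top}
\end{equation}
Indeed, every other set with a nonzero component omits a vertex of $W$. Its contribution vanishes by \eqref{eq:mass}.

\begin{theorem}[Necessity of Balance]
\label{thm:B}
A query that is identifiable from node experiments satisfies \textup{(B)}.
\end{theorem}

\begin{proof}
Condition (P) holds by Theorem~\ref{thm:P}. Suppose that (B) fails. Subtract from $w$ the queries \eqref{eq:proj} of the balanced components, which are identifiable. Choose $W$ maximal among the remaining sets, and write $g=g_W$, $\Theta=\Theta_W$, $C=C(W)$. By Lemma~\ref{lem:balance} there are $\omega\sim\omega'$ and functions $a_v\in C_c^\infty(\R)$ with
\begin{equation}
\int\bigl[\Theta(\omega')g(\omega)-\Theta(\omega)g(\omega')\bigr]\prod_{v\in W}a_v(x_v)\,dx_W\ne0 .
\label{eq:gap}
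\end{equation}
Let $\chi\in C_c^\infty(\R)$ equal one near the supports of all $a_v$ and near all coordinates of $s$. Put $b_v=((\omega')_v^+-\partial)a_v$ for $v\in C$, and $b_v=a_v$ otherwise. Define
\begin{equation}
\bar\kappa_v(y\mid z)=b_v(y)e^{-\omega_v^+y}\prod_{p\in\pa(v)}\chi(z_p)e^{\omega_{pv}z_p},\qquad \kappa_v=-\partial_y\bar\kappa_v .
\label{eq:waves}
\end{equation}
Define $\kappa'$ by exchanging $\omega$ and $\omega'$.

For a district $D$ of $W$, the product $\prod_{v\in D}\kappa_v$ equals the cutoff factors times
\[
\prod_{v\in D}\bigl((\omega_v^+-\partial)b_v\bigr)(x_v)\cdot
\exp\Bigl(\sum_{p\notin D}\omega_{p,D}\,x_p-\sum_{v\in D}\sum_{D'\ne D}\omega_{v,D'}\,x_v\Bigr),
\]
since edges inside $D$ cancel in the exponent. The exponent involves only port sums. The factors with $v\in C$ are symmetric in $\omega,\omega'$, and $\omega_v^+=(\omega')_v^+$ for $v\notin C$. Hence $\prod_D\kappa_v=\prod_D\kappa'_v$. By \eqref{eq:parity}, the models $M_\eta(\kappa)$ and $M_\eta(\kappa')$ have the same $Q[B]$ for every $B$.

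On the other hand, Rule~\ref{rule:transfer} and integration by parts give
\[
\Lambda_W(\kappa)=c\int g(\omega)\prod_vb_v\,dx_W=c\int\bigl[\Theta(\omega')g(\omega)\bigr]\prod_va_v\,dx_W .
\]
The constant $c=\exp\sum_{p\in S}\omega_p^+s_p$ is the same for $\omega'$. By \eqref{eq:gap}, $\Lambda_W(\kappa)\ne\Lambda_W(\kappa')$. By \eqref{eq:top}, the two models disagree on $\E_s[w]$ for some small $\eta$, a contradiction.
\end{proof}

\begin{theorem}[Necessity of the Hedge Test]
\label{thm:H}
A query that is identifiable from observation satisfies \textup{(H)}.
\end{theorem}

\begin{proof}
Conditions (P) and (B) hold by Theorems~\ref{thm:P} and~\ref{thm:B}. Suppose that (H) fails. Subtract the components without hedges, which are identifiable, and choose $W$ maximal among the remaining sets. Let $T$ be a hedge for a district $D$ of $W$. Since $T\supsetneq D$ has one district, $T\not\subseteq W$.

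By Lemma~\ref{lem:delete}(a), $g_W\ne0$. So we can choose $\omega$ and $b_v\in C_c^\infty(\R)$ in \eqref{eq:waves} with $\Lambda_W(\kappa)\ne0$. Let $k_v$ be the kernels of $M=M_\eta(\kappa)$. We construct a model $M'$ with the same observed law.

The function $\prod_D\kappa_v\prod_{T\setminus D}k_v$ is a finite sum of products
\[
\prod_{v\in T}\varphi(x_v)\,a_v(x_v)\,c_v(x_{\pa(v)})
\]
with $a_v,c_v$ mild, and with $\varphi a_v$ of mass zero for $v\in D$. Any factor $\eta\varepsilon_v$ is kept in $c_v$. Put $\vartheta=2\pi\bar\varphi$, so that $\varphi\cos\vartheta$ and $\varphi\sin\vartheta$ have mass zero. For $v\in T\setminus D$ write
\[
\varphi a_v=(\varphi\cos\vartheta)(a_v\cos\vartheta)+(\varphi\sin\vartheta)(a_v\sin\vartheta),
\]
and move the second factor of each product into $c_u$, for a child $u\in T$ of $v$. This gives
\begin{equation}
\prod_{v\in D}\kappa_v\prod_{v\in T\setminus D}k_v=\sum_{j=1}^m\prod_{v\in T}\kappa_v^j ,
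\label{eq:rewrite}
\end{equation}
where each $\kappa_v^j$ has mass zero and $\kappa_v^j/\varphi$ is mild.

For each $j$, put fresh independent signs on a bidirected spanning tree of $T$, and let $\varepsilon_v^j$ be their product at $v$. Let $k_v^0=\varphi$ on $D$ and $k_v^0=k_v$ on $T\setminus D$. The model $M'$ keeps the kernels of $M$ outside $T$ and uses
\[
k_v'=k_v^0+\eta^{|D|/|T|}\sum_j\varepsilon_v^j\kappa_v^j,\qquad v\in T.
\]
It exists for small $\eta$ by Lemma~\ref{lem:quantile}. When we average over the fresh signs, a term survives only if each index $j$ is used at no vertex or at every vertex of $T$. By \eqref{eq:rewrite}, the average of $\prod_Tk_v'$ is
\[
\Bigl(\varphi_D+\eta^{|D|}\prod_{v\in D}\kappa_v\Bigr)\prod_{v\in T\setminus D}k_v .
\]
This is also the average of $\prod_Tk_v$ over the signs of $D$. So $M$ and $M'$ have the same $Q[V]$.

Now expand $\E\Lambda_N(k')$ in the same way. The term that uses $k^0$ throughout $T\cap N$ has degree at most $|W|-|D|$ in $\eta$. Other terms survive only if $T\subseteq N$. They use some $\kappa^j$ on all of $T$ and carry a factor $\eta^{|D|}$. They reach degree $|W|$ only if every $v\in W\setminus T$ contributes $\kappa_v$. In that case all kernels on $W\cup T$ have mass zero. No set with a nonzero component contains $W\cup T$, so the contribution vanishes by \eqref{eq:mass}.

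The coefficient of $\eta^{|W|}$ in $\E_s[w]$ is therefore zero for $M'$. It is nonzero for $M$ by \eqref{eq:top}, a contradiction.
\end{proof}

Theorems~\ref{thm:P}--\ref{thm:H} give the three ``only if'' statements. The proof of Theorem~\ref{thm:main} is complete.

\subsection{Limitations}

The graph is known, the variables are continuous, and the mechanisms and queries are smooth. As in do-calculus, identification is required over the whole model class, so monotonicity or a parametric form can identify more. The tests are finite, but the expanded polynomials can be exponentially long. We prove no rates of estimation.

\section{Comparative Analysis with Existing Frameworks}
\label{sec:comparison}

\subsection{Do-Calculus as the Case of Order Zero}

Suppose $w=h(x)$ has no derivative variables. Then (P) is trivial. Each symbol has the form $\prod_{v\in W}\theta_v\,h_0$. It is balanced, because $\omega_v^+$ is a sum of port sums for $v\notin C(W)$. Only (H) remains. Now let $Y\subseteq N$, and let $W$ consist of $Y$ and its ancestors in $G[N]$. Take $h=\prod_{v\in Y}x_v$ for necessity, and use Lemma~\ref{lem:tian} for sufficiency. We find that the law of $X_Y$ under $do(X_S=s)$ is identifiable exactly when no district of $W$ has a hedge. This is the criterion of \cite{sp06,hv}, here for smooth positive models.

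Table~\ref{tab:chain} shows what the other two tests add. In the chain, let $\omega_1,\omega_2$ belong to the first and second edges. The first three rows have symbols $\omega_1\omega_2$, $\omega_1^2\omega_2$ and $\omega_1\omega_2^2$. The last row fails (P).

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Query & No confounding & $A\leftrightarrow M$ & $M\leftrightarrow Y$\\
\midrule
$f'g'$ & observation & node experiments & observation\\
$f''g'+(f')^2g''$ & observation & node experiments & observation\\
$f'g''$ & observation & node experiments & edge experiments\\
$f''g'$ or $(f')^2g''$ & none & none & none\\
\bottomrule
\end{tabular}
\caption{The weakest data that identify each query in the chain $A\to M\to Y$, with source $A$ and mechanisms $f$ and $g$.}
\label{tab:chain}
\end{table}

\subsection{When Experiments Cannot Help}

\begin{corollary}[Attributions at Natural Values]
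If $S=\emptyset$, every query that is identifiable from node experiments is identifiable from observation.
\end{corollary}

\begin{proof}
Every vertex of a hedge $T$ for $D$ lies in $D$ or is an ancestor of $D$. When $S=\emptyset$ this forces $T\subseteq W$, which is impossible. So (H) always holds.
\end{proof}

Derivatives do not in general escape hidden confounding, as was hoped in \cite{amin}. If $A\to Y$, $A\leftrightarrow Y$ and $S=\emptyset$, the gradient $f_{Y,A}$ has symbol $\omega^2$, which fails \eqref{eq:cross}.

\subsection{Counterfactuals to Any Order}

Let $Z(\delta)$ be a polynomial in finitely many nested counterfactuals, each obtained by sending $s$ along some paths and $s+\delta d$ along others, for a fixed direction $d$. At $\delta=0$ every mechanism is evaluated at its actual input, so each derivative $Z^{(j)}(0)$ is a query. Suppose $j$ is the first order at which this query fails the tests for the given data. By Taylor's theorem, any two models that agree on the data give values of $\E Z(\delta)$ that differ by $O(\delta^j)$. For some pair the difference has exact order $\delta^j$. Theorem~\ref{thm:main} therefore gives the order to which a counterfactual is identified.

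\section{Applications}
\label{sec:applications}

Let $J_{Ya}=\partial X_Y/\partial s_a$ be the gradient of an output $Y\in N$ in a source $a\in S$. It is a sum, over paths from $a$ to $Y$, of products of first derivatives.

\subsection{Attribution Uncertainty}

\begin{corollary}[Nonlinear Summaries]
Suppose there is a path from $a$ to $Y$. A query $\psi(J_{Ya})$ is identifiable from edge experiments if and only if $\psi$ is affine.
\end{corollary}

\begin{proof}
Every term of $J_{Ya}$ contains a derivative variable of $Y$, so smooth multiples of $J_{Ya}^2$ have zero coefficients. Hence $\Proj\psi(J_{Ya})=\psi(0)+\psi'(0)J_{Ya}$. Finally, $J_{Ya}$ takes all real values.
\end{proof}

In particular, none of the three kinds of data identifies the variance of a unit-level gradient.

\subsection{Dimensional Analysis of Bottlenecks}

\begin{corollary}[Jacobian Minors]
Suppose $G$ has no bidirected edges. Let $J$ be the Jacobian of $n$ distinct outputs in $n$ distinct sources. Form $\hat J(x)$ by replacing each $f_{v,p}$ with the conditional quantile slope $\partial_{z_p}\bar k_v/k_v$. Then
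\[
\E_s[\det J\mid X]=\det\hat J(X).
\]
In contrast, $J_{11}J_{22}$ is not identifiable if a path counted in $J_{11}$ meets a path counted in $J_{22}$.
\end{corollary}

\begin{proof}
The Lindstr\"om--Gessel--Viennot lemma \cite{lindstrom,gv} states that a determinant of path sums in an acyclic graph is the signed sum of the weights of vertex-disjoint path systems. So each term of $\det J$ has at most one factor from each node. Rule~\ref{rule:proj} gives $\E_s[h\det J]=\E_s[h\det\hat J]$ for all $h\in C_c^\infty(\R^N)$, which proves the identity. Two paths that meet contribute a term to $J_{11}J_{22}$ with two factors from one node. Such terms have positive coefficients, and $\Proj$ discards them, so (P) fails.
\end{proof}

Suppose that the response of every unit factors smoothly through fewer than $n$ dimensions, where the factorization may vary between units. Then $\det\hat J=0$. This is an observable consequence of the kind of dimensional sufficiency considered in \cite{amin}.

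\subsection{Locating Interactions}

Let $a,b\in S$. By the chain rule, $\partial^2X_Y/\partial s_a\partial s_b$ is a sum over triples $(\pi,\pi',\rho)$. The paths $\pi,\pi'$ run from $a,b$ to a vertex $u\in N$, with last edges $(p,u),(q,u)$, and $\rho$ runs from $u$ to $Y$. The term is $f_{u,pq}$ times the first derivatives along all the other edges, counted with multiplicity. There are two natural ways to divide this sum among nodes. Let $K_u$ collect the terms with their second derivative at $u$. Let $I_v$ collect those for which $v$ is the first vertex of $N$ on both $\pi$ and $\pi'$.

\begin{corollary}[First Meeting Decomposition]
We have $\Proj K_v=I_v$. Hence each $I_v$ is identifiable from edge experiments, and from observation if $G$ has no bidirected edges. A combination $\sum_uc_uK_u$ with constant weights is identifiable only if it is a multiple of the whole second derivative.
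\end{corollary}

\begin{proof}
A term of $K_v$ has at most one factor from each node exactly when its paths first meet at $v$. To project such a term, replace $f_{v,pq}$ by $f_{v,p}$ and apply $\nabla_{qv}$. The derivative either restores $f_{v,pq}$, or follows a second path from $v$ to a later vertex of $\rho$ and differentiates the factor there. This lists once each triple that first meets at $v$. So $\Proj K_v=I_v$.

The monomial of a triple determines its vertex $u$. It also determines the first meeting vertex $v$, which is the earliest node that supplies two factors, or $u$ if there is none. Condition (P) reads $\sum c_uK_u=\sum c_vI_v$, so it forces $c_u=c_v$ for every triple. Extending $\pi$ and $\pi'$ along $\rho$ gives a triple with the same $v$ and with $u=Y$. Hence $c_u=c_Y$ whenever $K_u\ne0$.
\end{proof}

\subsection{Parallel Intermediate Nodes}

Finally, take the architecture of \cite{amin}, with one real output. The sources feed intermediate nodes $1,\dots,m$, which feed a destination $Y$. Allow any bidirected edges among the intermediate nodes and $Y$.

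\begin{corollary}[Confounded Interactions]
For distinct sources $a,b$ and constants $d_j,c_{jl}$, the query
\[
\sum_jd_j\,f_{Y,j}f_{j,ab}+\sum_{j,l}c_{jl}\,f_{Y,jl}f_{j,a}f_{l,b}
\]
is identifiable from observation if and only if $d_j=c_{jj}$ for all $j$ and $c_{jl}$ depends only on the districts of $j$ and $l$.
\end{corollary}

\begin{proof}
The projection replaces $c_{jj}$ by $d_j$, so (P) is the first condition. The only component is that of $W=N$, and it has no hedge. Under (P), its symbol is
\[
\Bigl(\prod_j\omega_{jY}\Bigr)\sum_{j,l}c_{jl}\,\omega_{aj}\omega_{bl}.
\]
On constant coefficients $\theta_j$ acts as $\omega_{jY}$, and $\omega_{jY}$ is a port sum when $j\notin C(N)$. So \eqref{eq:cross} says that the bilinear form depends only on port sums. This is the second condition.
\end{proof}

\section{Conclusion}

We have determined which smooth functions of the variables and derivatives of a causal network have an identifiable mean. The main contributions are:
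\begin{itemize}
\item necessary and sufficient conditions, at all orders, for three kinds of data;
\item three rules which, with the factorization into districts, derive a formula for every identifiable query;
\item identified Jacobian minors, and an identified decomposition of interactions.
\end{itemize}
Three questions remain open:
\begin{itemize}
\item What is the complexity of the tests when a query is given as a circuit?
\item At what rate can the identified quantities be estimated?
\item What are the sharp bounds on a query that fails a test?
\end{itemize}

\end{document}
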